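# ON ISOLATING ONE DATA POINT AND ITS IMPLICATIONS FOR WEAK BASE HYPOTHESES IN BOOSTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang (2002) proved that a base hypothesis space beats random guessing by a fixed amount, under all weightings and labelings of a sample, exactly when it spans the functions on that sample. He also showed that the usual base spaces do so whenever the predictors are untied. We give a short proof that looks only at the data point of largest weight. For thresholds, delta functions and disks, a small shift of one hypothesis changes its prediction at this point alone. The weighted error then changes by at least $1/m$, where $m$ is the sample size, so one of the two errors is at least $1/(2m)$ away from $1/2$. A linear combination in place of the shift gives the general theorem and its regression analog. No compactness argument, determinant or minimax theorem is used. The bounds on the training and prediction errors follow with their original constants.

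*Key words and phrases.* Angular span, boosting, matching pursuit, overfit, prediction error, training error, weak hypotheses.

## 1. Introduction.

**1.1. *Background and earlier proofs.*** AdaBoost [Freund and Schapire (1997)] builds a classifier by repeatedly reweighting the data and adding a "base hypothesis" fitted under the current weights. Its training error falls exponentially as long as the weighted errors $\hat\varepsilon_t$ of these hypotheses keep away from $1/2$. Schapire, Freund, Bartlett and Lee (1998) asked when the approach of $\hat\varepsilon_t$ to $1/2$ can be controlled. The main result of Jiang (2002) is that for most base spaces there is a gap, valid for all rounds and all labels. One consequence is that boosting forever overfits noisy data in a fixed design.

Jiang's proof measures the base space by its "angular span" and has three ingredients:

1. In classification, spanning is shown to imply a nonzero angular span by contradiction. This uses the attainment of an infimum, and hence compactness.
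2. In regression, the same implication is imported from Mallat and Zhang (1993).
3. Each particular base space is shown to span by constructing a nonsingular matrix. For thresholds this takes a determinant and a limit, and the other cases are left to the reader.

The closest later work known to us is Alon, Gonen, Hazan and Moran (2023). Their "condition for universality" is the qualitative equivalence for negation closed spaces of classifiers. It passes through the minimax correspondence between weak learning and margins [Freund and Schapire (1996)], and spanning must still be checked for each space. Quantitative results for geometric classes appear there, in Mannor and Meir (2000) and in da Cunha, Larsen and Zou (2026). Locatello, Khanna, Tschannen and Jaggi (2017) give linear rates for matching pursuit through a directional width. *Can one computation give the general criterion, verify it in the examples and cover regression as well?*

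**1.2. *Results and method.*** It can, if one expands the indicator of a single data point in base hypotheses. The existence of these expansions is the spanning condition itself. Their coefficients bound both angular spans from below. In all three of Jiang's examples the expansion has only two terms.

Section 2 contains this computation. The theorem of Section 5 then gives Jiang's main result, namely his Corollary 1 together with his Lemmas 5 and 8 and Proposition 4. It allows imprecise optimization and does not require negation closure. *Its proof depends only on Section 2.* Sections 3 and 4 treat regression, and Section 6 treats the training and prediction errors of AdaBoost. No outside result is used beyond elementary linear algebra and the triangle inequality.

The ingredients have precedents. The inequality in Lemma 1 is a form of the discriminator lemma of Hajnal, Maass, Pudlák, Szegedy and Turán (1993). For stumps, the comparison of adjacent thresholds is a known exercise, which we recall from the Stanford CS229 problems accompanying J. Duchi's boosting notes. Da Cunha, Larsen and Zou (2026) use the related device of passing to a block of large weight. The value $1/m$ for stumps and delta functions is stated without proof in Section 5 of Jiang (2002). Our contribution is to reduce the whole result to the one-point argument. Section 5.1 says where this is simpler than earlier work and where it is not.

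## 2. Isolating a data point.

Fix predictor values $x_1,\dots,x_m$. We identify a function $f$ with the vector $(f(x_1),\dots,f(x_m))$, so that a hypothesis space is a nonempty subset of $\mathbb R^m$. Write $u\cdot v$ for the dot product, $\|u\|$ for the Euclidean norm and $e_j$ for the $j$th coordinate vector. For a bounded set $V\subset\mathbb R^m$ put

$$M_V(u)=\sup_{v\in V}|u\cdot v|\qquad(\sup\varnothing=0).$$

We say that $V$ *isolates the points at cost $C$* if each $e_j$ is a finite combination $\sum_k c_kv_k$ with $v_k\in V$ and $\sum_k|c_k|\le C$.

**LEMMA 1** (Isolation versus correlation). *If $V$ spans $\mathbb R^m$, it isolates the points at some finite cost $C$, and for any such $C$,*

$$|u_j|\le C\,M_V(u)\qquad\text{for all } u \text{ and } j. \tag{2.1}$$

*If $V$ does not span $\mathbb R^m$, then $M_V(u)=0$ for some $u\ne0$.*

PROOF. If $V$ spans, expand $e_1,\dots,e_m$ and let $C$ be the largest of the $m$ sums $\sum_k|c_k|$. Then

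$$|u_j|=|u\cdot e_j|\le\sum_k|c_k|\,|u\cdot v_k|\le C\,M_V(u).$$

Otherwise take $u\neq0$ orthogonal to $V$. □

For real predictors and $0\le\ell\le\infty$, let $W_\ell=\{g_b:b\in\mathbb R\}$ be the family of *windows* of length $\ell$:

$$g_b(x)=2I\{b\le x\le b+\ell\}-1.$$

Jiang's three examples are all of this form. The sign functions SGN are $W_\infty$, with $\operatorname{sgn}0=1$. The delta functions DLT are $W_0$, and the disks $\mathrm{DSK}(r)$ are $W_{2r}$.

**LEMMA 2** (Shifting a window). *If the predictor values are distinct, then $W_\ell$ isolates the points at cost* 1.

PROOF. Start a window at $x_j$ and shift it to the right by $\eta>0$. For small $\eta$, the point $x_j$ leaves it and no other data point enters or leaves. Hence $e_j=\frac12g_{x_j}-\frac12g_{x_j+\eta}$. □

REMARK 1. Jiang also considers real-valued spaces $H_r$ that contain, for every $b$, a sequence converging to $\operatorname{sgn}(x-b)$ at all $x\ne b$. Every vector of $W_\infty$ arises from a threshold $b$ that is not a data point. So the closure of such an $H_r$ in $\mathbb R^m$ contains $W_\infty$. The space $\operatorname{sgn}(H_r)$ contains $W_\infty$ too, because a vector close to a sign vector has the same signs. These spaces therefore need no separate treatment below.

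## 3. Angular span and base learners for regression.

Let $H_r$ be a space of real functions and let $V=\{f/\|f\|:f\in H_r,\ \|f\|>0\}$. The *regression angular span* is

$$\operatorname{asp}(H_r)=\inf_{\|u\|=1}M_V(u)^2 .$$

(The factor $1/m$ in Jiang's inner product cancels in this definition.)

A *base learner* assigns a fit $\hat\alpha\hat f_u$, with $\hat\alpha\in\mathbb R$ and $\hat f_u\in H_r$, to each $u\ne0$. Its relative error and the best possible relative error are

$$\rho(u)=\frac{\|u-\hat\alpha\hat f_u\|^2}{\|u\|^2},\qquad \rho^*(u)=\inf_{\alpha\in\mathbb R,\,f\in H_r}\frac{\|u-\alpha f\|^2}{\|u\|^2}.$$

Its *precision* is $\sup_u\{\rho(u)-\rho^*(u)\}$. It is *$\delta$-weak*, for $\delta>0$, if $\rho(u)\le1-\delta$ for all $u\neq0$.

Given responses $y$, regression boosting starts from $\hat F_0=0$. It obtains $\hat F_t$ by adding to $\hat F_{t-1}$ the fit to the residual $y-\hat F_{t-1}$, and adds nothing if this residual is zero.

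**PROPOSITION 1** (Weak learners for regression). *Let $a=\operatorname{asp}(H_r)$.*

(i) *The following are equivalent: $H_r$ spans $\mathbb R^m$; $a>0$; some base learner is $\delta$-weak for some $\delta>0$.*

(ii) *Every base learner of precision $p<a$ is $(a-p)$-weak, and boosting it gives*

$$\|y-\hat F_t\|^2\le(1-a+p)^t\|y\|^2 .$$

(iii) *If the predictor values are distinct and the closure of $H_r$ contains some $W_\ell$, then $a\ge1/m^2$.*

PROOF. A unit vector has a coordinate with $|u_j|\ge m^{-1/2}$. By Lemma 1, $a\ge1/(C^2m)$ if $H_r$ spans, and $a=0$ otherwise.

In (iii), the normalized windows $g_b/\sqrt m$ isolate the points at cost $\sqrt m$ by Lemma 2. They belong to the closure of $V$, and taking the closure does not change $M_V$. Thus $a\ge1/m^2$.

Projection on a line gives $\rho^*(u)=1-M_V(u/\|u\|)^2$. Every learner of precision $p$ therefore satisfies

$$1-a\le\sup_u\rho(u)\le1-a+p.$$

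The right inequality, applied to successive residuals, proves (ii). The left one shows that a $\delta$-weak learner forces $a\ge\delta$. Choosing near minimizers gives learners of arbitrarily small precision, which completes (i). □

## 4. Large time behavior for regression boosting.

Let the responses $Y_j$ be independent with means $\mu_j$ and variance $\sigma^2$, and let $Y'$ be an independent copy of $Y$. The prediction error is $L_t=m^{-1}E\|Y'-\hat F_t\|^2$, and the Bayes error is $\sigma^2$. Here and in Section 6 the learner is assumed measurable. The following deduction is Jiang's, included for completeness.

**PROPOSITION 2** (Prediction error). *If the base learner has precision $p<a=\operatorname{asp}(H_r)$, then*

$$\bigl|\sqrt{L_t}-\sqrt{2\sigma^2}\bigr|\le\Bigl\{m^{-1}\sum_{j=1}^m(\mu_j^2+\sigma^2)\Bigr\}^{1/2}e^{-(a-p)t/2}.$$

PROOF. We have $m^{-1}E\|Y'-Y\|^2=2\sigma^2$. By the triangle inequality in $L^2$, the left side is at most $\{m^{-1}E\|Y-\hat F_t\|^2\}^{1/2}$. Now apply Proposition 1(ii). □

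## 5. Angular span and base learners for classification.

Let $H_c\subset\{\pm1\}^m$ and write $M=M_{H_c}$. Given probability weights $w$ and labels $z\in\{\pm1\}^m$, put $u_j=w_jz_j$. The vectors $u$ obtained in this way are exactly those with $\sum_j|u_j|=1$. The weighted error $\varepsilon(f)=\sum_jw_jI\{f(x_j)\ne z_j\}$ satisfies

$$1-2\varepsilon(f)=u\cdot f. \tag{5.1}$$

A *base learner* assigns some $\hat f\in H_c$ to each $(w,z)$. It is *$\delta$-weak*, for $\delta>0$, if $|\varepsilon(\hat f)-\frac12|\ge\delta$ for all $(w,z)$. The *classification angular span* $a$ of $H_c$ and the *precision* $p\ge0$ of the learner are defined by

$$a=\inf_{w,z}M(u),\qquad p^2=\sup_{w,z}\{M(u)^2-(u\cdot\hat f)^2\}.$$

A learner with $p=0$ exists, since $H_c$ is a finite set of vectors.

AdaBoost starts from $\hat F_0=0$. In round $t$ it calls the learner with weights $w_j\propto e^{-z_j\hat F_{t-1}(x_j)}$ and receives $\hat f_t$, with weighted error $\hat\varepsilon_t$. It then sets

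$$\hat\alpha_t=\tfrac12\log\frac{1-\hat\varepsilon_t}{\hat\varepsilon_t},\qquad \hat F_t=\hat F_{t-1}+\hat\alpha_t\hat f_t,\qquad \hat z_t=\operatorname{sgn}\hat F_t .$$

If $\hat\varepsilon_t$ is 0 or 1, then $\hat f_t$ or $-\hat f_t$ fits the labels exactly. In that case the algorithm stops, and this classifier serves as $\hat z_s$ for all $s\ge t$. When $H_c$ is negation closed we take $\hat\varepsilon_t\le\frac12$, since negating $\hat f_t$ leaves $\hat\alpha_t\hat f_t$ unchanged.

**THEOREM** (Weak edges).

(i) *The following are equivalent: $H_c$ spans $\mathbb R^m$; $a>0$; some base learner is $\delta$-weak for some $\delta>0$.*

(ii) *Every base learner of precision $p<a$ is $\delta$-weak with $\delta=\frac12\sqrt{a^2-p^2}$. In particular, $|\hat\varepsilon_t-\frac12|\ge\delta$ for all labels and all rounds of AdaBoost, and $\hat\varepsilon_t\le\frac12-\delta$ if $H_c$ is negation closed.*

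(iii) *If the predictor values are distinct and $H_c$ contains* SGN, DLT *or* $\mathrm{DSK}(r)$ *for some $r\ge0$, then $a\ge1/m$.*

PROOF. The heaviest point has $|u_j|=w_j\ge1/m$. By Lemma 1, $a\ge1/(Cm)$ if $H_c$ spans, and $a=0$ otherwise. In (iii), Lemma 2 allows $C=1$.

By (5.1) and the definitions,

$$a^2-p^2\le\{1-2\varepsilon(\hat f)\}^2\le M(u)^2\qquad\text{for all }(w,z).$$

The left inequality is (ii), and with $p=0$ it supplies a weak learner whenever $a>0$. The right inequality shows that a $\delta$-weak learner forces $a\ge2\delta$. □

REMARK 2. (a) Independent predictors from a continuous distribution are distinct almost surely. With exact optimization over stumps, or over any larger space such as decision trees, the gap is therefore at least $1/(2m)$ for almost every sample.

(b) Jiang's Corollary 1 prints a strict inequality with this value of $\delta$, whereas his Lemma 7 yields the nonstrict one stated here. Equality can occur (see the Appendix). The strict form holds with every smaller positive $\delta$.

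**5.1. *Comparison with other proofs.*** Inequality (2.1) replaces both the compactness step in Jiang's proof and the lemma of Mallat and Zhang. One shift of a window replaces his three matrix constructions, and it gives a numerical bound where those constructions give only positivity.

The margin approach expands the *label vector* in base hypotheses, normalizes the expansion to a vote and converts the margin of that vote into a gap. Expanding a *coordinate vector* needs no vote, margin or negation closure. More importantly, it merges three tasks that are otherwise separate: checking that a space spans, bounding its gap and treating real residuals in regression.

The gain thus concerns the complete result. For the bare implication from spanning to a positive gap, the margin argument can be stripped down to the easy half of the minimax theorem, and it is then as short as Lemma 1. For stumps alone, our argument is the exercise credited in Section 1.2. We claim no improvement on either fragment taken by itself.

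## 6. Large time behavior for classification boosting.

The training error is $\hat L_t=m^{-1}\sum_jI\{\hat z_t(x_j)\ne z_j\}$. For the prediction error, let the labels $Z_j$ be independent with $P(Z_j=1)=\mu_j$, and let $Z'$ be an independent copy of $Z$. Put

$$L_t=m^{-1}\sum_{j=1}^mP\{\hat z_t(x_j)\ne Z'_j\},\qquad L_\infty=m^{-1}\sum_{j=1}^m2\mu_j(1-\mu_j).$$

**PROPOSITION 3** (Training and prediction errors). *Suppose $p<a$, and let $\beta_t=(1-a^2+p^2)^{t/2}\le e^{-t(a^2-p^2)/2}$. Then, for $t\ge1$, we have $\hat L_t\le\beta_t$ for every labeling, and*

$$|L_t-L_\infty|\le\beta_t. \tag{6.1}$$

PROOF. The first bound is the usual calculation of Freund and Schapire (1997). The quantity $D_t=m^{-1}\sum_je^{-z_j\hat F_t(x_j)}$ is at least $\hat L_t$, and $D_0=1$. Until the algorithm stops, part (ii) of the theorem gives

$$\frac{D_t}{D_{t-1}}=(1-\hat\varepsilon_t)e^{-\hat\alpha_t}+\hat\varepsilon_te^{\hat\alpha_t}=\sqrt{1-(1-2\hat\varepsilon_t)^2}\le\sqrt{1-a^2+p^2}.$$

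Once it stops, $\hat L_t=0$. Hence $\hat L_t\le\beta_t$.

The events $\{\hat z_t(x_j)\ne Z'_j\}$ and $\{Z_j\ne Z'_j\}$ can differ only when $\hat z_t(x_j)\ne Z_j$. The second event has probability $2\mu_j(1-\mu_j)$. Averaging over $j$ gives $|L_t-L_\infty|\le E\hat L_t\le\beta_t$. □

REMARK 3. (a) Bound (6.1) implies both inequalities in Jiang's (7.1), since $\sqrt{L_\infty}\le\sqrt{L_t+\beta_t}\le\sqrt{L_t}+\sqrt{\beta_t}$.

(b) The training error is a multiple of $1/m$, so it vanishes for $t>2\log m/(a^2-p^2)$. From then on $L_t=L_\infty$. With $q_j=\min(\mu_j,1-\mu_j)$, this exceeds the Bayes error $m^{-1}\sum_jq_j$ by $m^{-1}\sum_jq_j(1-2q_j)$.

## 7. Conclusions.

Weak hypotheses are available for all weights and labels exactly when combinations of base hypotheses can isolate each data point. Some point always carries a share of at least $1/m$ of the weight, or of the squared residual. A combination isolating that point must then contain a useful base hypothesis. This accounts for the exponential decrease of the training error in regression and in classification. It also explains the eventual overfitting, since a point can be isolated whether its response is signal or noise. As in Jiang (2002), the bounds on the prediction error concern a fixed design.

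## APPENDIX

**Sharpness of the constants.**

**PROPOSITION 4** (Alternating labels). *Let $m\ge3$ be odd, let $x_1<\dots<x_m$ and let $H=W_\infty\cup(-W_\infty)$ be the stumps. The classification and regression angular spans of $H$ equal $1/m$ and $1/m^2$, respectively. For some labels, the first round of AdaBoost with $p=0$ attains equality in part* (ii) *of the theorem.*

PROOF. Take $z=(1,-1,\dots,-1,1)$. Its coordinates sum to 1, and every final segment sums to 0 or 1. Hence $|z\cdot f|=1$ for all $f\in H$. The choices $u=z/m$ and $u=z/\sqrt m$ give upper bounds $1/m$ and $1/m^2$ for the two spans, matching the lower bounds already proved. The first round of AdaBoost has $u=z/m$, so (5.1) gives $|\hat\varepsilon_1-\frac12|=1/(2m)=\delta$. □
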